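# A Short Convergence Proof for Weakly Convex Robust Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Robust Projected Generalized Gradient (RPGG) algorithm of Yang et al. separates a sparse signal from impulsive noise by minimizing two weakly convex penalties. Its convergence theorem was derived from a growth estimate for the cost function, a gradient estimate, and a case analysis of the iteration. We give a shorter proof, consisting of one entrywise estimate and one induction. It uses neither cost function values nor singular values, and it improves the constants. The original argument assumes at every step that the iterate lies in a certain product of two balls, although the theorem does not say so. We show by an example that the theorem is false without some such proviso. We prove it in full under that proviso, and give a condition on the data under which no assumption on the iterates is needed.

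**Index Terms**—Sparse recovery, Impulsive noise, Weak convexity, Null space property, Subgradient method

## I. INTRODUCTION

Let a signal $x\in\mathbb R^N$ be observed through

$$y=Ax+e,$$

where $A\in\mathbb R^{M\times N}$ is given and both $x$ and the noise $e$ are approximately sparse. The pair can be estimated from

$$\min_{\tilde x,\tilde e}\ \lambda F(\tilde x)+G(\tilde e)\quad\text{s.t.}\quad y=A\tilde x+\tilde e, \tag{1}$$

where $\lambda>0$ and $F,G$ are sparsity-inducing penalties. Yang et al. [1] studied (1) under a Double Null Space Property (DNSP). Their main result [1, Theorem 3] concerns RPGG with stepsize $\kappa$. It asserts that $O(1/\kappa)$ iterations reduce the error to $O(\kappa)$ plus a multiple of the sparse approximation errors of $x$ and $e$. That theorem is the subject of this work.

### A. Prior Work

Null space conditions for general sparseness measures were developed by Gribonval and Nielsen [2]; see [3] for a textbook account of the $\ell_1$ case. Projected subgradient steps on the $\ell_1$ norm were analyzed in [4].

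Chen and Gu [5] treated a single weakly convex penalty. They first prove that the cost grows linearly away from the sparse signal, and then convert this growth into a gradient inequality. The proof in [1, Appendices C, E, F] carries out the same plan for two penalties. Chen and Gu also showed that a weakly convex penalty has the same null space constant as the $\ell_1$ norm. Our proof starts from that observation.

Davis et al. [6] gave a concise theory of subgradient methods for sharp weakly convex functions, extending convex results such as [7]. Sharpness is a hypothesis of that theory, so an application to (1) still needs the growth estimate. It would also need further work for unnormalized steps and approximately sparse signals.

We borrow three more ideas. The squared distance recursion, and the device of bounding its right-hand side at an endpoint, appear in [6]. The comparison of a weakly convex penalty with the $\ell_1$ norm up to a quadratic term appears in [5], [8]. Setting aside the largest entries in order to bound an $\ell_2$ norm by an $\ell_1$ norm is standard [3, Ch. 2].

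### B. Main Contribution

1) We bound the generalized gradient entry by entry and sum the bounds using the DNSP linearized at the origin (Lemma 1). This removes the growth estimate. Errors are measured from the true pair $[x;e]$, so they lie exactly in the null space. This removes the orthogonal decomposition and the residual estimates.

2) One induction, without cases, then gives a convergence bound from an arbitrary initial point (Theorem 2). It implies the error bound and iteration count of [1, Theorem 3] under the proviso on the iterates used in its proof (Corollary 2).

3) The proviso cannot simply be omitted: read literally, [1, Theorem 3] is false (Proposition 1).

The other two theorems of [1] follow in a few lines each. No result of [1] is used in our proofs.

### C. Organization

Section II fixes the setting. Section III treats the general problem, and Section IV gives the gradient inequality. Section V is devoted to convergence, Section VI to the counterexample, and Section VII concludes. The longer proofs are in the appendices.

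## II. PRELIMINARIES

### A. Notations

Put $B=[A\ I]$ and $z=[x;e]$. A vector $w\in\mathbb R^{N+M}$ is *feasible* if $Bw=y$, that is, if $w-z\in\mathcal N(B)$. The first $N$ indices and the last $M$ indices form the two *blocks*. The vector $w_T$ agrees with $w$ on $T$ and vanishes elsewhere, and $s_+=\max(s,0)$.

Fix integers $1\le k_1\le N$ and $1\le k_2\le M$. An index set is *admissible* if it has $k_1$ elements in the first block and $k_2$ in the second. Throughout, $S$ is an admissible set that carries the entries of $z$ of largest magnitude in each block.

### B. Weakly Convex Sparsity-Inducing Penalty

**Definition 1** ([2], [5]) A *sparseness measure* is an even function $\phi\not\equiv0$ with $\phi(0)=0$ such that, on $(0,\infty)$, $\phi(s)$ is non-negative and non-decreasing and $\phi(s)/s$ is non-increasing. It is *weakly convex* if $\phi(s)+\rho s^2$ is convex for some $\rho\ge0$. In that case we set

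$$\alpha=\lim_{s\downarrow0}\phi(s)/s,\qquad \eta=\rho/\alpha,\qquad \partial\phi(s)=[\phi'_-(s),\phi'_+(s)].$$

Here $\alpha$ is finite, being a one-sided derivative of a finite convex function. It is positive because $\phi(s)\le\alpha|s|$. For $s\ge0$ define

$$\psi_\eta(s)=(s-2\eta s^2)_+ .$$

This function is 1-Lipschitz, since its slope $1-4\eta s$ lies in $[-1,1]$ wherever $\psi_\eta>0$.

**Property 1** If $\phi$ is a weakly convex sparseness measure and $\zeta\in\partial\phi(s)$, then

$$|\zeta|\le\alpha,\qquad \zeta s\ge\alpha\,\psi_\eta(|s|).$$

**Proof:** Since $\partial\phi(0)=[-\alpha,\alpha]$ and $\phi$ is even, we may assume $s>0$. The two monotonicity conditions give $0\le\zeta\le\phi(s)/s\le\alpha$. The slopes of the convex function $\phi(s)+\alpha\eta s^2$ are non-decreasing, so $\zeta+2\alpha\eta s\ge\alpha$. ∎

The penalties are $F(u)=\sum_i f(u_i)$ and $G(v)=\sum_i g(v_i)$, where $f$ and $g$ are sparseness measures. We write the cost in (1) as

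$$J(w)=\sum_i\lambda_i\phi_i(w_i),$$

with $(\lambda_i,\phi_i)=(\lambda,f)$ on the first block and $(1,g)$ on the second. In the weakly convex case, the parameters $(\alpha_i,\eta_i)$ of $\phi_i$ equal $(\alpha_f,\eta_f)$ or $(\alpha_g,\eta_g)$, and we put

$$\ell_i=\lambda_i\alpha_i,\qquad L^2=\sum_i\ell_i^2=N\lambda^2\alpha_f^2+M\alpha_g^2,\qquad \tau=\sum_{i\notin S}\ell_i|z_i|.$$

A generalized gradient $\xi\in\partial J(w)$ is a vector with $\xi_i\in\lambda_i\partial\phi_i(w_i)$. By Property 1, $|\xi_i|\le\ell_i$ and $\|\xi\|_2\le L$.

### C. Double Null Space Property

**Definition 2** ([1]) The matrix $B$ has the DNSP with constant $\gamma\ge0$ if

$$\sum_{i\in T}\phi_i(h_i)\le\gamma\sum_{i\notin T}\phi_i(h_i)$$

for all $h\in\mathcal N(B)$ and all admissible $T$.

As in [1], we assume throughout that the DNSP holds with $\gamma<\min(\lambda,1/\lambda)$. Equivalently,

$$\theta:=\frac{\min(1,\lambda)-\gamma\max(1,\lambda)}{1+\gamma}>0 .$$

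### D. The RPGG Algorithm

Let $\Pi(w)=w+B^\dagger(y-Bw)$ be the orthogonal projection onto the feasible set. From any initial point $z^0$, RPGG computes

$$z^{t+1}=\Pi(z^t-\kappa\xi^t),\qquad \xi^t\in\partial J(z^t). \tag{2}$$

## III. ANALYSIS OF THE GENERAL PROBLEM

We use the DNSP only in the following form.

**Property 2** For $h\in\mathcal N(B)$ and admissible $T$,

$$J(h_{T^c})-J(h_T)\ge\theta\sum_i\phi_i(h_i). \tag{3}$$

If $f$ and $g$ are weakly convex, then also

$$\sum_{i\notin T}\ell_i|h_i|-\sum_{i\in T}\ell_i|h_i|\ge\theta\sum_i\alpha_i|h_i|. \tag{4}$$

**Proof:** Let $a$ and $b$ be the sums of $\phi_i(h_i)$ over $T$ and $T^c$, so that $a\le\gamma b$. The left side of (3) is at least

$$\min(1,\lambda)b-\max(1,\lambda)a\ge\theta(1+\gamma)b\ge\theta(a+b).$$

To obtain (4), apply (3) to $sh$, divide by $s$, and let $s\downarrow0$. ∎

The usual null space argument now gives [1, Theorem 1]. It is not needed for the convergence proof.

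**Theorem 1** For any sparseness measures $f,g$, every global optimum $(x^*,e^*)$ of (1) satisfies

$$F(x^*-x)+G(e^*-e)\le\frac{2J(z_{S^c})}{\theta}\le\frac{2(1+\gamma)}{\min(\lambda,1/\lambda)-\gamma}\sum_{i\notin S}\phi_i(z_i).$$

**Proof:** The monotonicity conditions of Definition 1 make each $\phi_i$ subadditive. Hence, for $h\in\mathcal N(B)$,

$$J(z+h)-J(z)\ge J(h_{S^c})-J(h_S)-2J(z_{S^c}). \tag{5}$$

At an optimum the left side is non-positive. Apply (3), and then $\lambda_i\le\max(1,\lambda)$. ∎

## IV. GENERALIZED GRADIENT OF THE WEAKLY CONVEX PROBLEM

From now on $f$ and $g$ are weakly convex. Define

$$c=\tfrac38\,\theta\min(\alpha_f,\alpha_g),$$

$$\Omega=\{[u;v]:\ \lambda\eta_f\|u\|_2\le\theta,\ \ \eta_g\|v\|_2\le\theta\},\qquad W=(z+\Omega)\cup(z_S+\Omega).$$

**Lemma 1** For every feasible $w\in W$ and every $\xi\in\partial J(w)$,

$$\langle\xi,w-z\rangle\ge c\,\|w-z\|_2-2\tau. \tag{6}$$

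**Proof:** See Appendix A.

The reason is easiest to see when $z=z_S$. Put $h=w-z$. An index in $S$ contributes at least $-\ell_i|h_i|$ to the inner product, and an index outside $S$ contributes at least $\ell_i|h_i|-2\ell_i\eta_ih_i^2$. The linear terms add up to the left side of (4), so only the quadratic terms have to be absorbed.

**Corollary 1** If $z=z_S$, then $z$ is the only local minimum of (1) in $z+\Omega$.

**Proof:** By (3) and (5), $z$ is a global minimum. Let $w\ne z$ be feasible and in $z+\Omega$. The one-sided derivative of $J$ at $w$ along $z-w$ equals $\langle\xi,z-w\rangle$ for some $\xi\in\partial J(w)$, and this is negative by (6). ∎

By the inclusion (11) below, Corollary 1 contains [1, Theorem 2].

## V. CONVERGENCE OF ROBUST PROJECTED GENERALIZED GRADIENT

### A. Convergence Bound

**Theorem 2** Put $R=\|z^0-z_S\|_2$ and $E=(\kappa L^2+4\tau)/c$. If $t\ge1$ and $z^s\in W$ for $1\le s<t$, then

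$$\|z^t-z\|_2\le E+\left(R-\frac{\kappa c}{2}\,t\right)_+ . \tag{7}$$

Moreover, (7) holds for all $t\ge1$, with no assumption on the iterates, whenever

$$\max(\lambda\eta_f,\eta_g)\,(R+E)\le\theta. \tag{8}$$

**Proof:** See Appendix B.

### B. Comparison with the Original Theorem

Write $z^0-z_S=[u^0;v^0]$, and let $r_1=\|u^0\|_2$ and $r_2=\|v^0\|_2$ be positive, so that $R^2=r_1^2+r_2^2$. In our notation, [1, Theorem 3] assumes

$$\eta_fr_1\le\frac{\theta}{\theta+\lambda},\qquad \eta_gr_2\le\frac{\theta}{\theta+1}. \tag{9}$$

It concludes that after at most $t_*=\lceil 8R/(\kappa C)\rceil$ iterations,

$$\|z^t-z\|_2\le\left(\frac{4\sqrt2L^2}{C}+L\right)\kappa+\left(\frac{8\sqrt2\,C_3\,\sigma_{\max}(B)}{C}+1\right)\delta . \tag{10}$$

Here $\delta$ is the sum of the $\ell_2$ norms of the two blocks of $z_{S^c}$. We take the constants in the form used in the appendices of [1]. Thus

$$C=\theta\min\{f(r_1)/r_1,\ g(r_2)/r_2\},$$

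and of $C_3$ we need only that $C_3\ge L/\sigma_{\min}(B)$, which is immediate from its definition.

The proof in [1] applies its Proposition 2 at every step, and that proposition assumes that the current iterate belongs to

$$U=z_S+\{[u;v]:\ \|u\|_2\le r_1,\ \|v\|_2\le r_2\}.$$

We make this assumption explicit.

**Corollary 2** Suppose that (9) holds, that $t\ge t_*$, and that $z^s\in U$ for $1\le s<t$. Then (10) holds.

**Proof:** Condition (9) gives $\lambda\eta_fr_1\le\theta$ and $\eta_gr_2\le\theta$, so

$$U\subset z_S+\Omega\subset W. \tag{11}$$

Since $\phi(s)\le\alpha|s|$, we have $c\ge3C/8$. Hence the last term of (7) vanishes once $t\ge16R/(3\kappa C)$. By the Cauchy–Schwarz inequality, $\tau\le L\delta$. Therefore

$$\|z^t-z\|_2\le E\le\frac{8L^2}{3C}\,\kappa+\frac{32L}{3C}\,\delta. \tag{12}$$

This implies (10), because $8/3<4\sqrt2$ and $32/3<8\sqrt2$. ∎

**Remark 1** The computation in [1, (48)] requires more than (9), namely

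$$\eta_fr_1\le\frac{\theta}{\theta+4\lambda},\qquad \eta_gr_2\le\frac{\theta}{\theta+4}, \tag{13}$$

which is the analogue of the condition in [5]. Under (13), the proof of (6) on $U$ is even shorter. Let $w\in U$ be feasible and $h=w-z$. For $i\notin S$ we have $2\lambda_i\eta_i|w_i|\le\theta/2$, so Property 1 gives

$$\xi_ih_i\ge(\ell_i-\tfrac12\theta\alpha_i)|w_i|-\ell_i|z_i|\ge(\ell_i-\tfrac12\theta\alpha_i)|h_i|-2\ell_i|z_i|.$$

Adding $\xi_ih_i\ge-\ell_i|h_i|$ for $i\in S$ and using (4) yields (6), with $1/2$ in place of $3/8$.

**Remark 2** Suppose that (13) holds and $R\le2\min(r_1,r_2)$, as is the case when $r_1=r_2$. Then (10) is reached within $t_*$ iterations with no assumption on the iterates. Indeed, if $E\le R$, then (8) holds. If $E>R$, then $\|z^0-z\|_2\le E+\delta$, so $z^0$ already satisfies (10) by the bound on $E$ in (12).

## VI. A COUNTEREXAMPLE FOR UNCONFINED ITERATES

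The descent argument controls the Euclidean distance, whereas $U$ is a product of two balls. The error in one block may grow while the total error decreases. When $r_1$ and $r_2$ are very different, this can destroy convergence.

**Proposition 1** There is an instance with $z=z_S$ and a feasible $z^0$ that satisfies the DNSP with $\theta>0$ and (13), hence also (9), such that

$$\|z^t-z\|_2\ge500$$

for all $t\ge0$, all sufficiently small $\kappa$, and every choice of generalized gradients.

**Proof:** See Appendix C.

In this instance $\delta=0$, so the right side of (10) tends to zero with $\kappa$. Thus the assumption on the iterates cannot be deleted from Corollary 2. The example has $M>N$, which the statement in [1] permits.

## VII. CONCLUSION

The convergence of RPGG follows from two bounds on the slope of a scalar penalty, the linearized DNSP, and the classical distance recursion. This route recovers the guarantee of [1] with smaller constants and without estimating the cost function. It also identifies a hypothesis missing from the original statement, for which (8) is a substitute that does not involve the iterates.

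## APPENDIX A
## PROOF OF LEMMA 1

Let $h=w-z\in\mathcal N(B)$ and $\psi_i=\psi_{\eta_i}$. Define

$$q_i=\min\big(|h_i|,\,|(w-z_S)_i|\big),$$

which is simply $|h_i|$ if $z=z_S$. Since $w\in W$, we have $q\in\Omega$.

For $i\in S$ we have $q_i=|h_i|$ and $\xi_ih_i\ge-\ell_iq_i$. For $i\notin S$ we have $(|w_i|-q_i)+(|h_i|-q_i)=\big||w_i|-|h_i|\big|\le|z_i|$. Property 1 and the Lipschitz bound on $\psi_i$ then give

$$\xi_ih_i\ge\ell_i\big(\psi_i(|w_i|)-|z_i|\big)\ge\ell_i\big(\psi_i(q_i)+|h_i|-q_i-2|z_i|\big).$$

Summing over all indices,

$$\langle\xi,h\rangle+2\tau\ge\sum_i\ell_i\big(\psi_i(q_i)+|h_i|-q_i\big)-\sum_{i\in S}\ell_i\big(q_i+\psi_i(q_i)\big).$$

Let $T$ be an admissible set carrying the largest entries of $q$ in each block. The function $s+\psi_i(s)$ is non-decreasing, and $\ell_i,\psi_i$ depend only on the block. Hence replacing $S$ by $T$ does not increase the right side. Using $q_i\le|h_i|$ on $T$, $\psi_i(q_i)\ge q_i-2\eta_iq_i^2$ off $T$, and then (4), we obtain

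$$\begin{aligned}\langle\xi,h\rangle+2\tau&\ge\sum_{i\notin T}\ell_i|h_i|-\sum_{i\in T}\ell_i|h_i|-2\sum_{i\notin T}\ell_i\eta_iq_i^2\\&\ge\theta\sum_i\alpha_i|h_i|-2\sum_{i\notin T}\alpha_i\lambda_i\eta_iq_i^2 .\end{aligned} \tag{14}$$

It remains to absorb the quadratic terms. Let $\mathcal I$ be a block with $q_{\mathcal I}\neq0$, and put $s=\|q_{\mathcal I}\|_\infty/\|q_{\mathcal I}\|_2$. Then

$$\begin{aligned}2\sum_{i\in\mathcal I\setminus T}\lambda_i\eta_iq_i^2&\le2(1-s^2)\,\theta\|q_{\mathcal I}\|_2\\&\le\big(\tfrac1s-\tfrac38\big)\theta\|q_{\mathcal I}\|_2\\&\le\theta\big(\|q_{\mathcal I}\|_1-\tfrac38\|q_{\mathcal I}\|_2\big)\\&\le\theta\big(\|h_{\mathcal I}\|_1-\tfrac38\|h_{\mathcal I}\|_2\big).\end{aligned} \tag{15}$$

The four steps use, in order:

- $q\in\Omega$, and $T$ contains a largest entry of $q_{\mathcal I}$;
- $\frac1{2s}+\frac1{2s}+2s^2\ge3\cdot2^{-1/3}>\frac{19}8$, by the inequality of arithmetic and geometric means;
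- $\|q_{\mathcal I}\|_2^2\le\|q_{\mathcal I}\|_\infty\|q_{\mathcal I}\|_1$;
- $\|\cdot\|_1-\frac38\|\cdot\|_2$ is non-decreasing in the magnitude of each entry.

The resulting bound is trivial if $q_{\mathcal I}=0$. Inserting (15) for both blocks into (14), with $h=[u;v]$, gives

$$\langle\xi,h\rangle+2\tau\ge\tfrac38\theta\big(\alpha_f\|u\|_2+\alpha_g\|v\|_2\big)\ge c\|h\|_2 .\qquad∎$$

## APPENDIX B
## PROOF OF THEOREM 2

Let $d_t=\|z^t-z\|_2$, and let $b_t$ be the right side of (7). Since $\theta\le\min(1,\lambda)$, we have $2c\le\ell_i\le L$ for every $i$. Hence

$$E\ge2\kappa L+\|z_{S^c}\|_2\ge2\kappa c .$$

The projection $\Pi$ is non-expansive and fixes $z$, so

$$d_1\le R+\|z_{S^c}\|_2+\kappa L\le R+E-\kappa c/2\le b_1 .$$

Now suppose that $t\ge1$, $d_t\le b_t$, and $z^t\in W$. The point $z^t$ is feasible, so (2) and Lemma 1 give

$$\begin{aligned}d_{t+1}^2&\le d_t^2-2\kappa(cd_t-2\tau)+\kappa^2L^2\\&=d_t^2-2\kappa c\,d_t+\kappa cE\\&\le b_t^2-2\kappa c\,b_t+\kappa cE\\&\le(b_t-\kappa c/2)^2 .\end{aligned}$$

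The third line holds because $(b_t-d_t)(b_t+d_t-2\kappa c)\ge0$, and the fourth because $E\le b_t$. Thus $d_{t+1}\le b_t-\kappa c/2\le b_{t+1}$, which proves (7) by induction.

Under (8), the bound $d_t\le b_t\le R+E$ already implies $z^t\in z+\Omega\subset W$. The same induction then needs no assumption on the iterates. ∎

## APPENDIX C
## PROOF OF PROPOSITION 1

Let $\mu_\eta(s)=|s|-\eta s^2$ for $|s|\le1/(2\eta)$, and $\mu_\eta(s)=1/(4\eta)$ otherwise. This is a weakly convex sparseness measure with parameters $\alpha=1$ and $\eta$.

*1) The instance:* Take $\lambda=1$, $N=k_1=2$, $k_2=1$, $m=10^6$, $M=m+10$, $D=10^4$, and $e=0$. Then $z=z_S$ for every $x$. Let $Q\in\mathbb R^{M\times2}$ map $[a;b]$ to the vector with $m$ entries equal to $a$ and ten entries equal to $b$. Put

$$H=\varepsilon\begin{bmatrix}1&-D\\-D&2D^2\end{bmatrix},$$

with $\varepsilon>0$ so small that $H^{-1}-Q^{\mathsf T}Q$ is positive definite, and let $K$ be the positive definite square root of that difference. Set $A=-QK^{-1}$ and $V=[K;Q]$. The columns of $V$ span $\mathcal N(B)$, and $V^{\mathsf T}V=H^{-1}$. Hence the orthogonal projection onto $\mathcal N(B)$ is $VHV^{\mathsf T}$.

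Start from the feasible point $z^0=z+V[1;0]$, so that $r_1=\|K[1;0]\|_2$ and $r_2=1000$. Let

$$\eta_f=\frac1{10r_1},\qquad \eta_g=10^{-4},\qquad f=\omega\mu_{\eta_f},\qquad g=\mu_{\eta_g},$$

with $\omega>0$ chosen below. Take $x$ so large that both entries of $x+K[a;b]$ exceed $1/(2\eta_f)$ on the rectangle $|a|\le1$, $|b|\le2D$. The gradient of $F$ vanishes at all these points.

*2) The hypotheses:* For $[u;v]=V[a;b]$, both $F(u)/\omega$ and $G(v)$ lie between fixed positive multiples of $\min(|a|+|b|,1)$. We may therefore choose $\omega$ so that $F(u)\le G(v)/10$ on $\mathcal N(B)$. Every entry of $v$ occurs at least ten times, so a single entry contributes at most $G(v)/10$. Thus the DNSP holds with $\gamma=2/9$, and $\theta=7/11$. Finally,

$$\eta_fr_1=\eta_gr_2=\frac1{10}<\frac7{51}=\frac{\theta}{\theta+4},$$

which is (13).

*3) The trajectory:* Write $z^t=z+V[a_t;b_t]$, and let $\kappa$ be so small that $\nu:=\kappa\varepsilon m\le1/25$. While $(a_t,b_t)$ is in the rectangle, (2) reads

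$$a_{t+1}=a_t-\nu(p_t-p'_t/10),\qquad b_{t+1}=b_t+\nu D(p_t-p'_t/5).$$

Here $p_t\in\partial g(a_t)$ and $p'_t\in\partial g(b_t)$ are the averages of the gradient entries over the two groups of equal coordinates.

As long as $0<a_t\le1$, we have $p_t\in[0.9,1]$ and $|p'_t|\le1$. Each step therefore lowers $a_t$ by an amount in $[0.8\nu,1.1\nu]$ and raises $b_t$ by an amount in $[0.7\nu D,1.2\nu D]$. Consequently

$$6000(1-a_t)\le b_t\le15000(1-a_t)$$

up to and including the first time $t_0$ at which $a_{t_0}\le0$. At that time $|a_{t_0}|\le1.1\nu$ and $6000\le b_{t_0}\le16000$.

From $t_0$ on, $p'_t=0$ as long as $b_t\ge5000$. Such a step preserves $b_t+Da_t$. It also preserves $|a_t|\le1.1\nu$, because $|p_t|\le1$ and $p_ta_t\ge0$. Hence $|b_{t+1}-b_{t_0}|\le2.2\nu D\le880$, and by induction $b_t>5000$ for all $t\ge t_0$. In particular, the trajectory never leaves the rectangle.

At every time, either $a_t\ge1/2$ or $b_t\ge3000$. In both cases $\|z^t-z\|_2\ge\|Q[a_t;b_t]\|_2\ge500$. ∎
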